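# Asymptotic Stationarity of Stochastic Majorization-Minimization for the Expected Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-smooth losses, the iterates of stochastic majorization-minimization are known to become stationary for a weighted empirical risk. We ask whether the smallest subgradient of the *expected* cost also vanishes along them. Under the original assumptions it need not, even for a strongly convex problem in the plane. However, suppose that the first weight is smaller than one and that the weights decay like $n^{-a}$ with $1/2<a\le1$. For gradient, proximal gradient and DC surrogates, we show that the smallest subgradient then vanishes almost surely from Lebesgue-almost every initial point. The loss may be non-convex, no uniform law of large numbers for subgradients is assumed, and the algorithm is not perturbed. The exponent is sharp: for every $a\le1/2$, we build a strongly convex problem on which the property fails from almost every initial point. For $1/2<a<1$, the worst-case rate on strongly convex problems is $n^{1/2-a}$, up to a factor $\sqrt{\log n}$.

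## 1 Introduction

Majorization-minimization replaces a difficult objective by a sequence of simpler upper bounds. With first-order surrogates, the batch method satisfies an *asymptotic stationary point condition*: the steepest rate of descent of the objective at the current iterate tends to zero [14]. For a non-smooth objective, this says much more than convergence to a stationary point. For instance, a number close to a median may leave all the probability mass on one side, whereas a number at which the expected absolute loss has a small subgradient must split the mass almost evenly [1].

The stochastic scheme of Mairal [15], which we call SMM, minimizes a running average of surrogates with weights $w_n$. Proposition 3.3 of [15] proves the asymptotic stationary point condition for a weighted empirical risk $\bar f_n$. For the expected cost $f$, Proposition 3.4 of [15] concerns only limit points. In this paper, we determine when $\bar f_n$ can be replaced by $f$ in the first statement.

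Other analyses of this family of methods do not settle the question. They treat limit points [17], smooth losses [13], or a non-smooth term that does not depend on the data [16]. Guarantees based on the Moreau envelope [5] place an iterate *near* an almost stationary point. One could conclude from uniform convergence of subdifferentials, which holds under Vapnik–Chervonenkis conditions [18], but Tian and Royset [21] showed that it fails for convex losses in two dimensions.

The closest work is by Areces, Duchi and Sommers [1, 2], who study the same notion of stationarity for convex losses. Regularized empirical risk minimization can fail in this sense, and they show in [2] that adding a random linear tilt gives a residual of order $\sqrt{p/n}$ in dimension $p$. We do not improve that sample complexity. We show that SMM needs no tilt, that the guarantee holds almost surely along the whole sequence, and that it covers non-convex losses.

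The reason is that the averaged surrogate keeps a trace of the initial point, of size about $e^{-t_n}$, where $t_n=w_1+\dots+w_n$. Although this trace may be exponentially small, it limits what the iterate can learn about the sample to $p$ data points and $O(pt_n)$ further bits. Overfitting an average with effective sample size $1/w_n$ takes about $1/w_n$ bits. The relevant quantity is therefore $\sqrt{p\,w_nt_n}$, and we prove upper and lower bounds in terms of it. The weights of order $1/\sqrt n$ recommended in [15] for convex problems lie just on the failing side.

Several ingredients have precedents. Random linear terms are used in [2] and in objective perturbation [3], and invertibility of the iteration is combined with random initialization in [11]. Our generalization bound joins the ideas of sample compression [12] and max-information [7]. The counterexamples use small convex caps as in [1, 8, 21], and store the sample in the iterate as in [19].

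Section 2 defines the stationarity residual and the surrogates. Section 3 gives the convergence results, Section 4 gives lower bounds and an application, and Section 5 concludes. All proofs are in the appendix.

## 2 Stationarity and DC Surrogate Functions

We minimize $f(\theta)=\mathbb E_{\mathbf x}[\ell(\mathbf x,\theta)]$ over a convex set $\Theta\subset\mathbb R^p$. Norms are Euclidean, $\nabla f(\theta,d)$ is the directional derivative, and $|E|$ is the Lebesgue measure of $E$.

**Definition 2.1 (Stationarity Residual).** For $\theta$ in $\Theta$, let
$$s(\theta)=\max\Big\{0,\ \sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{-\nabla f(\theta,\theta'-\theta)}{\|\theta'-\theta\|}\Big\}.$$

For the objectives below, this is the norm of the smallest subgradient of $f$ plus the convex indicator of $\Theta$. The asymptotic stationary point condition for $f$ reads $s(\theta_n)\to0$.

Recall from [15] that $\mathcal S_{L,\rho}(F,\kappa)$ consists of the $\rho$-strongly convex majorants $g$ of $F$ that touch $F$ at $\kappa$ and for which $\nabla(g-F)$ exists and is $L$-Lipschitz.

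**Definition 2.2 (DC Surrogate Functions).** Let $F=\varphi-\chi$ on $\mathbb R^p$, where $\varphi$ is $\rho$-strongly convex and $\chi$ is convex with an $L$-Lipschitz gradient, for some $\rho,L>0$. The DC surrogate of $F$ at $\kappa$ is
$$g:\theta\mapsto\varphi(\theta)-\chi(\kappa)-\nabla\chi(\kappa)^\top(\theta-\kappa).$$

It belongs to $\mathcal S_{L,\rho}(F,\kappa)$. The three families listed in Section 2 of [15] have this form:

- **Proximal gradient surrogates.** If $F=F_1+F_2$, with $\nabla F_1$ being $\rho$-Lipschitz and $F_2$ convex, take $\varphi=F_2+\frac\rho2\|\cdot\|^2$ and $\chi=\frac\rho2\|\cdot\|^2-F_1$.
- **Lipschitz gradient surrogates.** This is the case $F_2=0$.
- **DC programming surrogates.** With a strongly convex first term, these are exactly Definition 2.2.

Moreover, any function with a surrogate in $\mathcal S_{L,\rho}$ has a DC surrogate with the same constants, obtained with $\chi=\frac L2\|\cdot\|^2$. The definition thus restricts the surrogates but not the losses.

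## 3 Stochastic Optimization

We use the following assumption throughout.

**(A)** The set $\Theta$ is compact and convex with non-empty interior. The loss splits as $\ell(\mathbf x,\cdot)=\varphi(\mathbf x,\cdot)-\chi(\mathbf x,\cdot)$ as in Definition 2.2, with both parts measurable in $\mathbf x$, and it is bounded on $\mathcal X\times\Theta$. At every $\theta$ in $\Theta$, the vectors $\rho\theta$ and $\nabla\chi(\mathbf x,\theta)$ and all subgradients of $\varphi(\mathbf x,\cdot)$ have norm at most $R$.

The data $\mathbf x_1,\mathbf x_2,\dots$ are i.i.d. We write $f_n=\varphi_n-\chi_n$ for the loss at $\mathbf x_n$.

> **Algorithm 1 (SMM [15]).** Given $\theta_0\in\Theta$ and weights $w_n\in(0,1]$, set $\bar g_0=\frac\rho2\|\cdot-\theta_0\|^2$. For $n=1,2,\dots$:
> 1. let $g_n$ be the DC surrogate of $f_n$ at $\theta_{n-1}$;
> 2. set $\bar g_n=(1-w_n)\bar g_{n-1}+w_ng_n$;
> 3. set $\theta_n=\arg\min_{\theta\in\Theta}\bar g_n(\theta)$.

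We will use the quantities
$$w_n^k=w_k\prod_{i=k+1}^n(1-w_i),\qquad \pi_n=\prod_{i=1}^n(1-w_i),\qquad t_n=\sum_{k=1}^nw_k,\qquad \sigma_n^2=\sum_{k=1}^n(w_n^k)^2.$$
They satisfy $\pi_n+\sum_kw_n^k=1$. Up to an additive constant, $\bar g_n(\theta)=\Phi_n(\theta)-z_n^\top\theta$, where
$$\Phi_n=\pi_n\frac\rho2\|\cdot\|^2+\sum_{k=1}^nw_n^k\varphi_k,\qquad z_n=(1-w_n)z_{n-1}+w_n\nabla\chi_n(\theta_{n-1}),\qquad z_0=\rho\theta_0.\tag{1}$$

### 3.1 Generalization from a Random Initial Point

Our first result applies to any bounded statistic of the data and the iterate, however irregular its dependence on $\theta$.

**Proposition 3.1 (Generalization without Uniform Convergence).** *Assume (A) and $w_n<1$ for all $n$. Draw $\theta_0$ uniformly from a ball of radius $\Delta$ inside $\Theta$, independently of the data. Let $q:\mathcal X\times\Theta\to[-1,1]$ be measurable, and set*
$$S_n(\theta)=\sum_{k=1}^nw_n^k\big(q(\mathbf x_k,\theta)-\mathbb E_{\mathbf x}[q(\mathbf x,\theta)]\big),\qquad H_n=p\log\frac{3R}{\rho\Delta}+p\Big(2+\frac L\rho\Big)\log\frac1{\pi_n}.$$
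*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|S_n(\theta_n)|\le4\sigma_n\sqrt{H_n+\log(4n^2/\delta)}\qquad\text{for all }n\ge1.$$

Given the data, $\theta_n$ need not have a density, since it tends to sit on kinks of the sampled losses. The proof dominates its conditional law by a sum of mixed Monge–Ampère measures, each of which depends on at most $p$ data points.

### 3.2 Convergence Analysis – Non-Convex Case

We now impose a condition on the weights.

**(B)** The weights are non-increasing, $w_1<1$, $\inf_nnw_n>0$, and $\sum_nw_n^2<\infty$.

**Proposition 3.2 (Non-Convex Analysis – Almost Every Initial Point).** *Under (A) and (B), for Lebesgue-almost every $\theta_0$ in $\Theta$, we have $s(\theta_n)\to0$ with probability one.*

For weights of order $n^{-a}$, this covers $1/2<a\le1$. The corresponding statement for $\bar f_n$ in [15] requires $a>3/4$.

### 3.3 Convergence Analysis – Strongly Convex Case

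To state rates, we use polynomial weights.

**(C)** $w_n=\gamma(n+n_0)^{-a}$, with $\gamma>0$, $n_0\ge0$, $0<a\le1$ and $w_1\le1$.

When $L<\rho$, the losses are $(\rho-L)$-strongly convex. This is the regime of Proposition 3.2 of [15]. We denote by $\theta^\star$ the minimizer of $f$ on $\Theta$.

**Proposition 3.3 (Convergence Rate).** *Assume (A), (C), $w_1<1$ and $L<\rho$. If $a=1$, assume also $\gamma(1-L/\rho)>1/2$. For almost every $\theta_0$, with probability one,*
$$\|\theta_n-\theta^\star\|=O\big(\sqrt{w_n\log n}\big)\qquad\text{and}\qquad s(\theta_n)=O\big(\sqrt{w_nt_n}\big).$$
*When $a<1$, we have more precisely $\limsup_ns(\theta_n)/\sqrt{p\,w_nt_n}\le20R$.*

The residual is thus $O(n^{1/2-a})$ for $a<1$, and $O(\sqrt{\log n/n})$ for $a=1$. For $a<1$, this is polynomially slower than the rate of the iterates. The next section shows that the gap is real.

## 4 Lower Bounds and an Application

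### 4.1 A Counterexample in the Plane

Proposition 3.2 excludes a null set, requires $w_1<1$, and uses DC surrogates. None of these restrictions can be dropped.

**Proposition 4.1 (Failure at Every Iteration).** *Let $w_n\in(0,1]$ with $\sum_nw_n=\infty$. There is a problem satisfying (A), with $p=2$, $\rho=1$, $L=3/4$ and $R=5/w_1$, for which $s(\theta_n)\ge R/5$ for every $n\ge1$ and every data sequence, in each of the following cases:*

1. *$\theta_0$ is a certain point of $\Theta$;*
2. *$w_1=1$, and $\theta_0$ is any point of a certain non-empty open subset of $\Theta$;*
3. *$\theta_0$ is any point of that open set, and $g_1$ is replaced by a suitable element of $\mathcal S_{5/w_1,1}(f_1,\theta_0)$.*

The non-convex analysis of [15] takes $w_1=1$, and this problem satisfies its assumptions on the loss. Hence $\bar f_n$ cannot be replaced by $f$ in Proposition 3.3 of [15] as stated.

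### 4.2 Sharpness of the Rate and of the Exponent

**Proposition 4.2 (Lower Bound – Almost Every Initial Point).** *Assume (C) with $a<1$, let $p\ge5$, and set $h_n=\min\{1,p\,w_nt_n\}$. There is a problem satisfying (A), with $L<\rho=1$ and $R=3$, with the following property. With probability one, for every $\theta_0\in\Theta$ whose first coordinate is non-zero,*
$$s(\theta_n)\ge10^{-4}\sqrt{\frac{h_n}{\log(e/h_n)}}\qquad\text{for infinitely many }n.$$

This matches Proposition 3.3 in both $n$ and $p$, up to the logarithm. When $a\le1/2$, the sequence $h_n$ stays away from zero, so the logarithm costs only a constant. Together with Proposition 3.2, this gives an exact threshold.

**Corollary 4.1 (Critical Exponent).** *Let $p\ge5$, and assume (C) with $w_1<1$. The statement "for every problem satisfying (A) and almost every $\theta_0$, $s(\theta_n)\to0$ almost surely" is true if and only if $a>1/2$.*

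### 4.3 Online Non-Linear Quantile Regression

Stationarity yields coverage guarantees, as observed for linear models in [1]. Let $\mathbf x=(x,y)$ and $\theta=(\theta',b)\in\Theta'\times[-b_0,b_0]$, where $\Theta'$ is compact and convex with non-empty interior. Consider a model $F(x,\theta')$ whose gradient in $\theta'$ is uniformly bounded and Lipschitz, with $|y-F(x,\theta')|<b_0$ on $\Theta'$. For $\tau\in(0,1)$, take
$$\ell(\mathbf x,\theta)=\max\{\tau e_\theta,(\tau-1)e_\theta\},\qquad e_\theta=y-F(x,\theta')-b.$$
Assumption (A) holds with $\chi=\frac L2\|\cdot\|^2$ for $L$ large, although subdifferentials of such losses need not converge uniformly [21].

The derivatives of $f$ in the directions of increasing and decreasing $b$ are $\mathbb P(e_\theta\le0)-\tau$ and $\tau-\mathbb P(e_\theta<0)$. Each is at least $-s(\theta)$ when its direction is feasible, and is positive otherwise. Under (B), from almost every initial point, we therefore have almost surely
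$$\liminf_n\mathbb P_{\mathbf x}(e_{\theta_n}\le0)\ \ge\ \tau\ \ge\ \limsup_n\mathbb P_{\mathbf x}(e_{\theta_n}<0).$$
This requires neither a density for $y$ nor a bound on the combinatorial complexity of the model.

## 5 Conclusion

From a generic initial point, SMM with polynomial weights and $w_1<1$ is guaranteed to be asymptotically stationary for the expected cost exactly when the weights decay faster than $1/\sqrt n$. The difficulty concerns losses whose non-smooth part depends on the sample in a rich way, and our counterexamples are worst-case constructions. We have not closed the factor $\sqrt{\log n}$ between the two rates, nor proved Proposition 4.2 in dimensions two to four. We also do not know whether the threshold persists when $\chi$ does not depend on the data.

## A Mathematical Background

**Theorem A.1 (Mixed Monge–Ampère Measures; see [4]).** *For a finite convex function $V$ on $\mathbb R^p$, the formula $\mathrm{MA}(V)(E)=|\bigcup_{\theta\in E}\partial V(\theta)|$ defines a Radon measure. To every $p$-tuple of such functions one can assign a non-negative Radon measure $\mathrm{MA}(V_1,\dots,V_p)$, weakly continuous under locally uniform convergence of the functions, such that*
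$$\mathrm{MA}(V_0+\dots+V_n)=\sum_{(i_1,\dots,i_p)\in\{0,\dots,n\}^p}\mathrm{MA}(V_{i_1},\dots,V_{i_p}).$$

For smooth functions, this is the expansion of the Hessian determinant into mixed discriminants.

**Lemma A.1 (Non-Negative Series; Lemma A.5 of [15]).** *Let $a_n,b_n\ge0$ satisfy $\sum a_n=\infty$, $\sum a_nb_n<\infty$ and $|b_{n+1}-b_n|=O(a_n)$. Then $b_n\to0$.*

**Lemma A.2 (A Form of Chung's Lemma [6]).** *Let $w_n\to0$, $\sum w_n=\infty$ and $0\le c'<c$. Suppose that $x_n\ge0$ and $\epsilon_n>0$ satisfy, for large $n$,*
$$x_n\le(1-cw_n)x_{n-1}+w_n\epsilon_n,\qquad\epsilon_{n-1}\le(1+c'w_n)\epsilon_n.$$
*Then $\limsup x_n/\epsilon_n\le1/(c-c')$.*

*Proof.* The sequence $y_n=x_n/\epsilon_n-1/(c-c')$ eventually satisfies $y_n\le(1-(c-c')w_n)y_{n-1}$. ∎

Under (C), we have $w_{n-1}/w_n=1+(a+o(1))/n$. Applying the lemma to $\sigma_n^2=(1-w_n)^2\sigma_{n-1}^2+w_n^2$ gives
$$\sigma_n^2\le(\tfrac12+o(1))w_n\ \text{ if }a<1,\qquad\sigma_n^2=O(w_n)\ \text{ if }a=1\text{ and }\gamma>\tfrac12.\tag{2}$$

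## B Auxiliary Lemmas

We assume (A) in this section. Let $J_n(z)$ minimize $\Phi_n(\theta)-z^\top\theta$ over $\Theta$, so that $\theta_n=J_n(z_n)$ for all $n\ge0$. The map $J_n$ does not depend on $\theta_0$, and strong convexity gives
$$(z-z')^\top(J_n(z)-J_n(z'))\ge\rho\|J_n(z)-J_n(z')\|^2.\tag{3}$$

### B.1 Dependence on the Initial Point

**Lemma B.1 (Slow Forgetting).** *Let all weights be smaller than one. Two runs on the same data, started at $\theta_0$ and $\theta_0'$, satisfy*
$$\|z_n-z_n'\|\ge\rho\,\pi_n^{2+L/\rho}\,\|\theta_0-\theta_0'\|.$$

*Proof.* Set $\lambda=w_n/(1-w_n)$ and
$$d=\frac{z_n-z_n'}{1-w_n}=z_{n-1}-z_{n-1}'+\lambda\big(\nabla\chi_n(\theta_{n-1})-\nabla\chi_n(\theta_{n-1}')\big).$$
Take the inner product with $\theta_{n-1}-\theta'_{n-1}$. By (3) and the convexity of $\chi_n$, we get $\|\theta_{n-1}-\theta'_{n-1}\|\le\|d\|/\rho$. Hence
$$\|z_{n-1}-z'_{n-1}\|\le(1+\lambda L/\rho)\|d\|\le(1+\lambda)^{1+L/\rho}\|d\|=(1-w_n)^{-2-L/\rho}\|z_n-z_n'\|.$$
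The claim follows by induction. ∎

**Lemma B.2 (Compression).** *In the setting of Proposition 3.1, fix $n$. There are non-negative random measures $\mu_I$ on $\Theta$, indexed by $I\in\{0,\dots,n\}^p$, such that $\mu_I$ depends only on the points $\mathbf x_k$ whose index appears in $I$, and*
$$\mathbb P(\theta_n\in\cdot\mid\mathbf x_1,\dots,\mathbf x_n)\le\sum_I\mu_I,\qquad\sum_I\mu_I(\Theta)\le e^{H_n}.$$

*Proof.* Fix the data. By optimality, $z_n$ is the sum of a subgradient of $\Phi_n$ and a normal vector to $\Theta$ at $\theta_n$. Both $z_n$ and the subgradient have norm at most $R$, so the normal vector has norm at most $2R$. Therefore $z_n\in\partial V(\theta_n)$, where $V=\Phi_n+2R\operatorname{dist}(\cdot,\Theta)$. All subgradients of $V$ on $\Theta$ have norm at most $3R$.

By Lemma B.1, the map $\theta_0\mapsto z_n$ has a Lipschitz inverse on its range. For every Borel set $E\subset\Theta$, it follows that
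$$|\{\theta_0:\theta_n\in E\}|\le\big(\rho\pi_n^{2+L/\rho}\big)^{-p}\,\mathrm{MA}(V)(E).$$
Write $V=V_0+\dots+V_n$, where $V_k=w_n^k\varphi_k$ for $k\ge1$ and $V_0$ is deterministic and convex. With $\omega_p$ the volume of the unit ball, let $\mu_I$ be the restriction to $\Theta$ of
$$\omega_p^{-1}\big(\rho\Delta\pi_n^{2+L/\rho}\big)^{-p}\,\mathrm{MA}(V_{i_1},\dots,V_{i_p}).$$
These measures depend measurably on the data by weak continuity. Theorem A.1 gives the first inequality. The second follows from $\mathrm{MA}(V)(\Theta)\le\omega_p(3R)^p$. ∎

### B.2 Control of the Residual

Let $D_n=\sum_kw_n^k\|\theta_n-\theta_{k-1}\|$.

**Lemma B.3 (Decomposition of the Residual).** *There is a measurable $q:\mathcal X\times\Theta\to[-1,1]$, depending only on the problem, such that*
$$s(\theta_n)\le8R\pi_n+4R|S_n(\theta_n)|+2LD_n.$$

*Proof.* Fix a dense sequence in $\Theta$. If $s(\theta)>0$, let $d(\theta)$ be the first unit direction from $\theta$ toward a point of this sequence with $-\nabla f(\theta,d(\theta))\ge s(\theta)/2$. Otherwise, set $d(\theta)=0$. Let $2Rq(\mathbf x,\theta)$ be the derivative of $\ell(\mathbf x,\cdot)$ at $\theta$ in the direction $d(\theta)$. By dominated convergence, its mean is $\nabla f(\theta,d(\theta))$.

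We have $\nabla(g_k-f_k)(\theta)=\nabla\chi_k(\theta)-\nabla\chi_k(\theta_{k-1})$. With $d=d(\theta_n)$, the optimality of $\theta_n$ gives
$$0\le\nabla\bar g_n(\theta_n,d)\le2R\pi_n+(1-\pi_n)\nabla f(\theta_n,d)+2RS_n(\theta_n)+LD_n.$$
We conclude by using $|\nabla f(\theta_n,d)|\le2R$. ∎

**Lemma B.4 (Vanishing Displacement).** *If $\sum w_n=\infty$ and $\sum w_n^2<\infty$, then for every $\theta_0$, $D_n\to0$ almost surely.*

*Proof.* The functions $f_n$ and $\bar g_n$ are $2R$-Lipschitz on $\Theta$. As in Lemma B.8 of [15],
$$\tfrac\rho2\|\theta_n-\theta_{n-1}\|^2\le\bar g_n(\theta_{n-1})-\bar g_n(\theta_n)\le w_n\big(f_n(\theta_{n-1})-f_n(\theta_n)\big)\le2Rw_n\|\theta_n-\theta_{n-1}\|.$$
Thus $\|\theta_n-\theta_{n-1}\|=O(w_n)$ and $\bar g_n(\theta_{n-1})-\bar g_n(\theta_n)=O(w_n^2)$, with deterministic constants.

Let $c=2L/\rho$. Starting from a point of $\Theta$, at an index after which $cw_n\le1$, define
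$$b_n=(1-cw_n)b_{n-1}+cw_n\theta_{n-1},\qquad e_n=\|b_n-\theta_n\|,\qquad G_n=\bar g_n(b_n)-\bar g_n(\theta_n).$$
The sequence $G_n$ is bounded, and $G_n\ge\frac\rho2e_n^2$. By convexity,
$$\bar g_{n-1}(b_n)-\bar g_{n-1}(\theta_{n-1})\le(1-cw_n)G_{n-1}.$$
Also $g_n(b_n)\le f_n(b_{n-1})+\frac L2e_{n-1}^2+O(w_n)$. Writing $\mathbb E_{n-1}$ for the expectation given the past, we obtain
$$\mathbb E_{n-1}[G_n]\le\big(1-(1+c)w_n\big)G_{n-1}+w_n\big(f(b_{n-1})-f(\theta_{n-1})\big)+\tfrac L2w_ne_{n-1}^2+O(w_n^2).$$
Since $f+\frac L2\|\cdot\|^2$ is convex,
$$\tfrac1c\big(f(b_n)-f(b_{n-1})\big)\le w_n\big(f(\theta_{n-1})-f(b_{n-1})\big)+\tfrac L2w_ne_{n-1}^2.$$
Add the two inequalities and use $Le_{n-1}^2\le cG_{n-1}$. The bounded sequence $U_n=G_n+f(b_n)/c$ satisfies
$$\mathbb E_{n-1}[U_n]\le U_{n-1}-w_nG_{n-1}+O(w_n^2).$$
Hence $\sum w_ne_{n-1}^2<\infty$ almost surely. As $|e_n^2-e_{n-1}^2|=O(w_n)$, Lemma A.1 gives $e_n\to0$.

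Finally, $D_n'=\sum_kw_n^k\|b_n-\theta_{k-1}\|$ satisfies $D_n'\le(1-w_n)D_{n-1}'+(1+c)w_ne_{n-1}$. Thus $D_n'\to0$, and $D_n\le D_n'+e_n\to0$. ∎

## C Proofs of the Main Propositions

### C.1 Proof of Proposition 3.1

Fix $n$, $I$, $\theta$ and $u>0$. By Cauchy–Schwarz, the indices appearing in $I$ contribute at most $2\sqrt p\,\sigma_n$ to $|S_n(\theta)|$. Conditionally on these data points, Hoeffding's inequality [9] bounds the probability of the event
$$B(\theta)=\big\{|S_n(\theta)|>\sigma_n(2\sqrt p+\sqrt{2u})\big\}$$
by $2e^{-u}$. The measure $\mu_I$ is fixed by this conditioning. Lemma B.2 and Tonelli's theorem therefore give
$$\mathbb P(B(\theta_n))\le\sum_I\mathbb E\int\mathbf 1_{B(\theta)}\,\mu_I(d\theta)\le2e^{-u}\sum_I\mathbb E[\mu_I(\Theta)]\le2e^{H_n-u}.$$
Take $u=H_n+\log(4n^2/\delta)$ and sum over $n$. Since $\rho\Delta\le R$, we have $p\le H_n\le u$, so that $2\sqrt p+\sqrt{2u}\le4\sqrt u$. ∎

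### C.2 Proof of Proposition 3.2

Under (B), $\log(1/\pi_n)=O(t_n)$ and $\log n=O(t_n)$. For $\theta_0$ uniform in a ball, Proposition 3.1 thus gives $|S_n(\theta_n)|=O(\sigma_n\sqrt{t_n})$ almost surely.

By monotonicity, $w_kt_k\le w_kt_m+\sum_{i>m}w_i^2$ for $k\ge m$, so $w_kt_k\to0$. Moreover, $w_n^k\le w_ke^{-(t_n-t_k)}$ and $t_ne^{-(t_n-t_k)}\le t_k+1$. Therefore
$$\sigma_n^2t_n\le\sum_kw_n^k\,w_k(t_k+1)\longrightarrow0,$$
because the right side averages a null sequence and $w_n^k\to0$ for each fixed $k$.

Lemmas B.3 and B.4 now give $s(\theta_n)\to0$ almost surely. By Fubini's theorem, this holds for almost every $\theta_0$ in the ball. Countably many balls cover the interior of $\Theta$, and its boundary is a null set. ∎

### C.3 Proof of Proposition 3.3

By Strassen's theorem [20], a vector whose linear form is dominated by the mean of bounded support functions is the mean of a measurable selection of the underlying sets. The optimality of $\theta^\star$ therefore yields a measurable $\xi(\mathbf x)\in\partial\varphi(\mathbf x,\theta^\star)$ and a normal vector $\nu$ to $\Theta$ at $\theta^\star$ such that
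$$\mathbb E[\xi(\mathbf x)+\nu-\nabla\chi(\mathbf x,\theta^\star)]=0.$$
By Hoeffding's inequality, the Borel–Cantelli lemma and (2), almost surely,
$$\eta_n:=\Big\|\sum_kw_n^k\big(\xi(\mathbf x_k)+\nu-\nabla\chi_k(\theta^\star)\big)\Big\|=O\big(\sqrt{w_n\log n}\big).$$

The vector $z_n^\star=\pi_n\rho\theta^\star+\sum_kw_n^k(\xi(\mathbf x_k)+\nu)$ satisfies $J_n(z_n^\star)=\theta^\star$. Let $e_n=\|\theta_n-\theta^\star\|$ and $\bar e_n=\sum_kw_n^ke_{k-1}$. By (3),
$$e_n\le\|z_n-z_n^\star\|/\rho\le\pi_ne_0+(L/\rho)\bar e_n+\eta_n/\rho.$$
Since $\pi_n=O(\sqrt{w_n})$, it follows that
$$\bar e_n\le\big(1-(1-L/\rho)w_n\big)\bar e_{n-1}+w_n\,O\big(\sqrt{w_n\log n}\big).$$
By Lemma A.2, $\bar e_n=O(\sqrt{w_n\log n})$. The same bound then holds for $e_n$ and for $D_n\le e_n+\bar e_n$.

The bound on $s(\theta_n)$ follows from Lemma B.3, Proposition 3.1, (2) and Fubini's theorem. When $a<1$, we have $\log n=o(t_n)$ and $H_n\le(3+o(1))pt_n$. The limit superior is then at most $16R\sqrt{3/2}<20R$. ∎

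### C.4 Proof of Proposition 4.1

Let $\Theta$ be the unit disc, write $\theta=(v,r)$, and set $\Lambda=1/w_1$ and $\theta^\circ=(1/2,0)$. A data point is an infinite sequence of fair bits. A *history* of length $n\ge1$ is a tuple $\omega=(\omega_1,\dots,\omega_n)$ with $\omega_k\in\{0,1\}^{k+1}$. The history of a run records the first $k+1$ bits of each $\mathbf x_k$.

We take $\varphi=\frac12\|\theta\|^2+\psi(\mathbf x,\theta)$ and $\chi=\int_0^va_{\mathbf x}+\Lambda r$, where
$$a_{\mathbf x}(v)=c(\mathbf x)\min\{v,\tfrac12\}+\sum_\omega\epsilon_\omega(\mathbf x)\big(\eta_\omega-|v-v_\omega|\big)_+.$$
Here $c(\mathbf x)\in[1/4,1/2]$ is an injective function of the first two bits, and $\epsilon_\omega(\mathbf x)\in[0,1/4]$. The intervals $[v_\omega-\eta_\omega,v_\omega+\eta_\omega]$ will be disjoint subsets of $(0,1/2)$. The slopes of $a_{\mathbf x}$ then lie in $[0,3/4]$, as required.

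**Encoding the history.** Suppose first that $\psi=0$ and $\theta_0=\theta^\circ$. Then $z_n=(\zeta_n,(1-\pi_n)\Lambda)$. For $n\ge1$, the second coordinate is non-decreasing and at least one, so $\theta_n=z_n/\|z_n\|$. Moreover,
$$0<v_n\le\zeta_n\le(1-w_n/4)\zeta_{n-1}.\tag{4}$$
Thus $v_n$ decreases strictly to zero, uniformly over the data.

We choose the parameters so that $v_n=v_\omega$ whenever the history is $\omega$. The four histories of length one have distinct values $v_\omega$; call them pending. Repeat the following three steps.

1. Take the pending history $\omega$ with the largest value, and let $n$ be its length. By (4), the values of its one-step extensions will be at most some $v'<v_\omega$, whatever we choose next.
2. Choose $\eta_\omega>0$ so that its interval lies strictly above $v'$ and the other pending values, and strictly below $1/2$ and all earlier intervals.
3. Choose $\epsilon_\omega$, as a function of the first $n+2$ bits, so that the values of the extensions differ from each other and from the pending values. This is possible because each is strictly increasing in its own $\epsilon_\omega$. Replace $\omega$ by its extensions in the pending set.

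By (4), only finitely many histories have values above any positive level, so every history is eventually processed. We obtain unit vectors $\theta_\omega$ with $\|\theta_\omega-\theta_{\omega'}\|\ge\max\{\eta_\omega,\eta_{\omega'}\}$ for $\omega\ne\omega'$.

**Adding caps that the sample does not see.** Let $A_\omega$ be the set of data points that begin with one of $\omega_1,\dots,\omega_n$. Its probability is at most $1/2$. Define the convex function
$$\psi(\mathbf x,\theta)=4\Lambda\sup_{\omega:\ \mathbf x\notin A_\omega}\big(\theta_\omega^\top\theta-1+\eta_\omega^2/4\big)_+.$$
By the separation above, all terms other than that of $\omega$ vanish within distance $\eta_\omega^2/4$ of $\theta_\omega$.

If the history is $\omega$, then $\mathbf x_1,\dots,\mathbf x_n\in A_\omega$. The non-negative function $\sum_kw_n^k\psi(\mathbf x_k,\cdot)$ therefore vanishes at $\theta_\omega$. By induction, adding $\psi$ leaves the run unchanged. In the feasible unit direction $-\theta_\omega$, however,
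$$-\nabla f(\theta_\omega,-\theta_\omega)\ge1-(\tfrac34+\Lambda)+4\Lambda\,\mathbb P(\mathbf x\notin A_\omega)\ge\Lambda.$$
Assumption (A) holds with $R=5\Lambda$, which proves case 1.

**Open sets of initial points.** Let $\theta_0\in(0.5,0.6)\times(0.3,0.4)$. Since $\chi$ is affine on $\{v\ge1/2\}$, the surrogate $g_1$ is the same as for $\theta^\circ$. If $w_1=1$, so is the rest of the run, which proves case 2.

For case 3, let $d=\theta_0-\theta^\circ$. Let $H$ be the Huber function with $H(0)=0$ and $H'(t)=\max\{-1,\min\{1,20t\}\}$. Add $(\Lambda-1)H(d^\top(\theta-\theta_0))$ to $g_1$; the result is in $\mathcal S_{5\Lambda,1}(f_1,\theta_0)$. Every $\theta_\omega$ has $0<v<1/2$ and $r>\sqrt3/2$, so $d^\top(\theta_\omega-\theta_0)>1/20$. Near these points, the new term adds $(1-w_1)d^\top\theta$ to $\bar g_1$, up to a constant. This exactly cancels the change of initial point. Local minimizers of convex functions are global, so the run is again that of case 1. ∎

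### C.5 Proof of Proposition 4.2

Write $\theta=(\xi,r)$ with $\xi=(u,y,v)\in\mathbb R\times\mathbb R^2\times\mathbb R^{p-4}$, and let $\Theta=\{\|\xi\|\le1,\ |r|\le1\}$.

The construction works in stages. The coordinate $u$ decays slowly and selects the stage, while $y$ and $v$ forget their initial values quickly. A rare data point starts a clock in $y$, from which the loss can read the iteration number. The loss then writes a histogram of the recent data into $v$. Finally, $r$ computes an empirical median that is biased by this histogram.

**Parameters.** Let $\alpha=10^{-3}$. Choose integers $N_j$ with $t_{N_{j+1}}\ge100\,t_{N_j}$. We take $N_1$ large enough for the inequalities in the construction to hold. Dropping the stage index $j$, set
$$N=N_j,\qquad T=t_N,\qquad\lambda=e^{-\alpha T},\qquad h=h_N,\qquad K=\lfloor1/w_N\rfloor.$$
Let $M$ be the largest even integer not exceeding $10^{-4}Kh/\log(e/h)$, and let $\varepsilon=\sqrt{M/K}/100$. Define
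$$\mathcal I=\{k\le N:t_k\ge(1-\alpha)T\},\qquad\mathcal W=\{N-K+1,\dots,N\}.$$
Since $T$ is of order $N^{1-a}$, the numbers $\lambda$ and $\pi_N$ decay faster than any power of $1/N$. We also have $M\to\infty$ and $K=o(N)$. As the weights decrease, $\mathcal I$ has at least $\alpha N$ elements.

A data point is a sequence of triples $(\tau,i,o)$, one for each stage, with all entries independent. The *trigger* $\tau$ is Bernoulli$(1/N)$, the *label* $i$ is uniform on $\{1,\dots,M\}$, and $o$ is Bernoulli$(2\varepsilon)$.

**Coding histograms.** A histogram is a vector $\nu$ of $M$ non-negative integers with sum $K$. There are at most $(2eK/M)^M$ histograms, and our choice of $M$ gives
$$M\log(2eK/M)\le Kh/100\le pT/100.$$
Let $B=\lceil\lambda^{-100}\rceil$. Then $B^{p-4}\ge e^{pT/50}$ is at least the square of the number of histograms.

If $c(1),\dots,c(M)$ are drawn uniformly from $\{1,\dots,B\}^{p-4}$, two distinct histograms have the same code $C(\nu)=\sum_i\nu_ic(i)$ with probability at most $B^{-(p-4)}$. By a union bound, we may fix these vectors so that $C$ is injective.

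Let $A_\nu$ be the set of data points with $o=0$ whose label is among the $M/2$ most frequent labels of $\nu$, with ties broken by index. Then $\mathbb P(A_\nu)=\frac12-\varepsilon$.

**Clock positions.** For $m\le k$ in $\mathcal I$, let
$$E_{m,k}=\prod_{l=m+1}^k(1-w_l/2)\in[\lambda,1],\qquad Y_{m,k}=\big(\lambda^5w_mE_{m,k},\ 2\lambda^{17}(1-E_{m,k})\big).$$
The first coordinate of $Y_{m,k}$ is at least $\lambda^7$.

These points are $\lambda^{21}$-separated. Indeed, a smaller distance between $Y_{m,k}$ and $Y_{m',k'}$ implies $|E_{m,k}-E_{m',k'}|\le\lambda^4/2$, and then $|w_m-w_{m'}|\le\lambda^3$. Gaps between weights are only polynomially small in $N$, so $m=m'$. Consecutive values of $E_{m,\cdot}$ differ by at least $\lambda w_N/2$, so $k=k'$.

**The smooth part of the loss.** We use the following smooth cutoffs with values in $[0,1]$:

- $\phi_0(\xi)$ is fixed, compactly supported, and equal to one near the unit ball;
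- $\phi(u)$ equals one for $\lambda^2\le|u|\le\lambda^{1/2}$ and vanishes unless $\lambda^2/2\le|u|\le2\lambda^{1/2}$, with $l$-th derivative $O(\lambda^{-2l})$;
- $\eta(t)$ vanishes for $t\le\lambda^8$ and equals one for $t\ge2\lambda^8$, with $l$-th derivative $O(\lambda^{-8l})$;
- $\beta$ is a fixed radial function, equal to one up to radius $1/4$ and zero beyond radius $1/3$.

For $k\in\mathcal W$, let $F_k(\mathbf x)=\lambda^{200}c(i)/(w_kE_{k,N})$. Its norm is at most $\lambda^{97}$. With $y=(y^{(1)},y^{(2)})$, define
$$P_j(\mathbf x,\xi)=\phi_0(\xi)\phi(u)\Big[\lambda^5\tau y^{(1)}+\lambda^{17}\eta(y^{(1)})y^{(2)}+\sum_{k\in\mathcal W}\ \sum_{m\in\mathcal I,\,m<k}\beta\Big(\frac{y-Y_{m,k-1}}{\lambda^{21}}\Big)F_k(\mathbf x)^\top v\Big].$$
The bumps have disjoint supports, so the $C^2$ norm of $P_j$ is $O(\lambda^{5-4}+\lambda^{17-16}+\lambda^{97-42})=O(\lambda)$. Different stages have disjoint supports in $u$. Thus $P=\sum_jP_j$ is $C^2$, satisfies $\|\nabla^2P\|\le\alpha/4$, and has zero gradient on $\{u=0\}$. We set
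$$\chi(\mathbf x,\theta)=\tfrac{1-\alpha}2u^2+\tfrac14\|(y,v)\|^2+P(\mathbf x,\xi).$$
This function is convex, and we may take $L=1-3\alpha/4$.

**The non-smooth part of the loss.** Let
$$Q_{\mathbf x}(v)=\frac{\|v\|^4}{16}+\sum_j\delta_j\sum_\nu\mathbf 1\{\mathbf x\notin A_\nu\}\,\beta\big(\lambda^{-200}v-C(\nu)\big),$$
where the inner sum uses the objects of stage $j$. The bumps of a stage have disjoint supports inside the shell $\lambda^{200}/2\le\|v\|\le\lambda^{96}$, and these shells are disjoint.

Choose $\delta_j>0$ so small that the stage-$j$ term, its gradient and its Hessian are bounded by $\|v\|^4$, $\|v\|^3/4$ and $\|v\|^2/4$ respectively. Then $Q_{\mathbf x}$ is convex and minimized at zero, and $\|\nabla Q_{\mathbf x}(v)\|\le\|v\|^3/2$. We set
$$\varphi(\mathbf x,\theta)=\tfrac12\|\theta\|^2+2\max\{r,Q_{\mathbf x}(v)\}-r.$$
Assumption (A) holds with $\rho=1$ and $R=3$.

**The recursion.** Let $\tilde v_k$ be the $v$-block of $z_k$. The $r$-block of $z_k$ is $\pi_kr_0$. If we ignore the constraint on $\xi$, the $(u,y)$-blocks of $\theta_k$ and $z_k$ coincide, and
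$$\|v_k\|\le\|\tilde v_k\|,\qquad\|v_k-\tilde v_k\|\le\|v_k\|^3.\tag{5}$$
Indeed, $v_k$ is the proximal point of $\tilde v_k$ for a convex function that is minimized at zero and has subgradients bounded by $\|v\|^3$. Since $\|\nabla\chi\|\le\|\xi\|$, induction shows that the $\xi$-block of $z_k$ stays in the unit ball. The constraint is therefore satisfied automatically.

With derivatives of $P$ evaluated at $(\mathbf x_k,\xi_{k-1})$, equation (1) becomes
$$\begin{aligned}u_k&=(1-\alpha w_k)u_{k-1}+w_k\partial_uP,\\ y_k&=(1-w_k/2)y_{k-1}+w_k\nabla_yP,\\ \tilde v_k&=(1-w_k)\tilde v_{k-1}+\tfrac{w_k}2v_{k-1}+w_k\nabla_vP.\end{aligned}\tag{6}$$
As $|\partial_uP|\le\alpha|u|/4$, we have for all $k$
$$|u_0|\,e^{-3\alpha t_k/2}\le|u_k|\le e^{-3\alpha t_k/4}.\tag{7}$$

**A sequence of independent events.** Let $\nu$ now denote the histogram of the stage-$j$ labels of $(\mathbf x_k)_{k\in\mathcal W}$, and let $\hat P=\sum_{k\le N}w_N^k\mathbf 1\{\mathbf x_k\in A_\nu\}$. Let $\mathcal G_j$ be the event that both of the following hold:

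- exactly one of $\mathbf x_1,\dots,\mathbf x_N$ has $\tau=1$, and its index $m$ satisfies $m-1\in\mathcal I$ and $m\le N-K$;
- $\hat P\ge1/2$.

At least $\alpha N/2$ indices $m$ are admissible, so the first condition has probability at least $\alpha/(2e)$. We show that the probability of the second tends to one.

Let $Z=\frac12\sum_i|\nu_i/K-1/M|$. The centered binomial variable $X=\nu_1-K/M$ satisfies $\mathbb E X^2\ge K/(2M)\ge1/2$, and hence $\mathbb E X^4\le5(\mathbb E X^2)^2$. By Hölder's inequality, $\mathbb E|X|\ge\sqrt{K/(10M)}$, so $\mathbb E Z\ge15.8\,\varepsilon$. Changing one label changes $Z$ by at most $1/K$, so the Efron–Stein inequality [10] gives $\operatorname{Var}Z\le1/K=o(\varepsilon^2)$. Thus $Z\ge15\varepsilon$ with probability tending to one.

The sum of the $l$ largest numbers $\nu_i/K-1/M$ is concave in $l$, vanishes at $l=0$ and $l=M$, and has maximum $Z$. The $M/2$ most frequent labels therefore account for a fraction at least $(1+Z)/2$ of $\mathcal W$.

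Given $\nu$, the labels in $\mathcal W$ are in uniformly random order, and the earlier labels are independent and uniform. Moreover, $\sum_{k\in\mathcal W}w_N^k\ge1-(1-w_N)^K\ge1/2$. When $Z\ge15\varepsilon$, it follows that
$$\mathbb E[\hat P\mid\nu]\ge(1-2\varepsilon)\Big(\frac{1-\pi_N}2+\frac Z4\Big)\ge\frac12+2\varepsilon.$$
The indicators in $\hat P$ have non-positive conditional covariances, so $\operatorname{Var}(\hat P\mid\nu)\le\sigma_N^2=o(\varepsilon^2)$ by (2). Chebyshev's inequality gives $\mathbb P(\hat P\ge1/2)\to1$.

Hence $\liminf_j\mathbb P(\mathcal G_j)>0$. The events $\mathcal G_j$ involve different triples, so they are independent. By the second Borel–Cantelli lemma, infinitely many occur almost surely.

**The iterate stores the histogram.** Fix any $\theta_0$ with $u_0\ne0$. Suppose that $\mathcal G_j$ occurs, with $j$ large in terms of $u_0$. The rest of the proof is deterministic.

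Let $k_0$ be the first index with $t_{k_0}\ge0.03\,T$. By (7) and $T\ge100\,t_{N_{j-1}}$:

- for $k_0\le k\le N$, we have $P=P_j$ near $\xi_k$;
- for $t_k\le T/4$, the cutoff $\phi$ vanishes near $u_k$;
- for $k\in\mathcal I$, the cutoff $\phi$ equals one near $u_k$.

We claim that $\|(y_k,\tilde v_k)\|\le e^{-(t_k-t_{k_0})/2}$ for $k_0\le k\le m-1$. Assume this at some $k<m-1$. If $t_k\le T/4$, then $\phi$ vanishes near $u_k$. Otherwise $\|y_k\|\le\lambda^{100}$, and the bracket in $P_j$ vanishes near $\xi_k$ because $\mathbf x_{k+1}$ has $\tau=0$. In both cases $\nabla P=0$, and (5) and (6) give the claim at $k+1$. In particular,
$$\|(y_{m-1},\tilde v_{m-1})\|\le\lambda^{400}.$$

At step $m$, we have $\nabla_yP=(\lambda^5,0)$ and $\nabla_vP=0$, so $\|y_m-Y_{m,m}\|\le\lambda^{400}$. Suppose that $\|y_{k-1}-Y_{m,k-1}\|\le\lambda^{400}$ for some $m<k\le N$. All cutoffs are then constant near $\xi_{k-1}$. Hence $\nabla_yP=(0,\lambda^{17})$, while $\nabla_vP$ equals $F_k(\mathbf x_k)$ if $k\in\mathcal W$ and zero otherwise. By (6), $\|y_k-Y_{m,k}\|\le\lambda^{400}$, and the induction continues up to $N$.

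It follows from (5) and (6) that $\|\tilde v_k\|\le\lambda^{96}$ for $m-1\le k\le N$, and that
$$\tilde v_N=E_{m-1,N}\tilde v_{m-1}+\sum_{k\in\mathcal W}w_kE_{k,N}F_k(\mathbf x_k)+\sum_{k=m}^N\frac{w_k}2E_{k,N}(v_{k-1}-\tilde v_{k-1}).$$
The first sum equals $\lambda^{200}C(\nu)$. The coefficients of the second sum add up to at most one. Using (5) again,
$$\|v_N-\lambda^{200}C(\nu)\|\le3\lambda^{288}<\lambda^{200}/4.$$

**The median is biased.** Let $r^\circ=\|v_N\|^4/16\le\lambda^{384}$. The last inequality shows that, for every data point $\mathbf x$,
$$Q_{\mathbf x}(v_N)=r^\circ+\delta_j\mathbf 1\{\mathbf x\notin A_\nu\}.$$
The coordinate $r_N$ minimizes over $[-1,1]$ the function
$$r\mapsto\tfrac12(r-\pi_Nr_0)^2+\sum_kw_N^k\,|r-Q_{\mathbf x_k}(v_N)|.$$
At $r^\circ$, its left derivative is $r^\circ-\pi_Nr_0-(1-\pi_N)<0$. Its right derivative is $r^\circ+\pi_N(1-r_0)+2\hat P-1\ge0$. Thus $r_N=r^\circ$.

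The derivative of $f$ at $\theta_N$ in the direction of increasing $r$ is then $r^\circ+2\mathbb P(A_\nu)-1=r^\circ-2\varepsilon$. Since $M\to\infty$, we have $\varepsilon\sim10^{-4}\sqrt{h/\log(e/h)}$. For all large $j$ such that $\mathcal G_j$ occurs, we conclude that
$$s(\theta_{N_j})\ge2\varepsilon-r^\circ\ge10^{-4}\sqrt{h_{N_j}/\log(e/h_{N_j})}.\qquad∎$$
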